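# Sparse ℓ^τ Representations Near the Spark Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval and Nielsen showed that the spark limits every sparsity condition guaranteeing recovery by $\ell^\tau$ minimization, $0<\tau\le1$. In a redundant dictionary for an $N$-dimensional space, recovery of all $k$-term representations therefore requires $k\le N/2$. We determine, up to absolute constants, the smallest possible distance to this limit. If a real or complex dictionary with $K\ge N+2$ atoms recovers all $k$-term representations, $k\ge2$, then $N+1-2k\ge c\tau k\log(eK/k)$. Conversely, the same inequality with a larger constant suffices, with high probability, for suitable random dictionaries, including random unions of orthonormal bases. For $N\ge4$ and $K\ge N+2$, the exponents at which some dictionary reaches $k=\lfloor N/2\rfloor$ thus extend to order $1/(N\log(eK/N))$ and no further.

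**Index Terms:** Dictionaries, nonconvex minimization, null space property, polynomial interpolation, spark, unions of bases.

## I. INTRODUCTION

Let $\mathcal H$ be $\mathbb R^N$ or $\mathbb C^N$. A dictionary is an $N\times K$ matrix $\boldsymbol D$ whose columns are unit vectors spanning $\mathcal H$. We always assume $K>N$, so each signal $s$ has many representations. To select a sparse one, Gribonval and Nielsen [1] studied the problems

$$\text{minimize }\ \sum_i|\alpha_i|^\tau\quad\text{subject to } s=\boldsymbol D\alpha. \tag{1}$$

These connect the count $\|\alpha\|_0$ of nonzero coefficients ($\tau=0$) to convex optimization ($\tau=1$). Unless stated otherwise, $0<\tau\le1$.

*Definition 1:* Let $k\ge1$. A matrix $\boldsymbol D$ is **$(k,\tau)$-exact** if every $\alpha$ with $\|\alpha\|_0\le k$ is the unique solution of (1) for $s=\boldsymbol D\alpha$.

For unions of orthonormal bases, the coherence conditions of [1] give exactness for $k$ of order at most $\sqrt N$. Lemma 2 of [1] also puts a ceiling on any improvement: $2k$ must be smaller than the spark $Z(\boldsymbol D)$, the least number of linearly dependent columns. Since $Z(\boldsymbol D)\le N+1$, exactness forces

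$$\Delta:=N+1-2k\ge1. \tag{2}$$

For $\tau=0$, a generic dictionary needs nothing more. We ask how large $\Delta$ has to be when $\tau>0$ and the dictionary is chosen as well as possible.

Section II contains the basic tools and a comparison with earlier work. In Section III we prove that, for $k\ge2$ and $K\ge N+2$, every $(k,\tau)$-exact matrix satisfies

$$\Delta\ge c\,\tau k\log(eK/k).$$

In Section IV we show that

$$\Delta\ge C\,\tau k\log(eK/k)$$

suffices for the existence of a $(k,\tau)$-exact dictionary. When $K=LN$, it can be a union of $L$ orthonormal bases.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, while numbered constants stay fixed. Logarithms are natural. We write $x_S$ for the restriction of $x$ to $S$, and $x_1^*\ge x_2^*\ge\cdots$ for the ordered moduli of its entries.

## II. KERNEL VECTORS OF EXACT DICTIONARIES

A matrix is $(k,\tau)$-exact if and only if

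$$\sum_{i\in S}|x_i|^\tau<\sum_{i\notin S}|x_i|^\tau\qquad(0\ne x\in\operatorname{Ker}\boldsymbol D,\ |S|\le k). \tag{3}$$

Sufficiency is [1, Lemma 1]. Necessity holds because $x_S$ and $-x_{S^c}$ represent the same signal. In particular, a nonzero kernel vector has more than $2k$ nonzero entries.

For a real matrix, (3) over $\mathbb R$ implies (3) over $\mathbb C$: apply it to $\operatorname{Re}(e^{\mathrm i\varphi}x)$ and integrate over $\varphi$ (see [2] for this equivalence). Our lower bounds may therefore be proved over $\mathbb C$. They will not use the normalization of the columns.

The first lemma says that a kernel vector with few more than $2k$ entries is nearly flat.

*Lemma 1:* Let $\boldsymbol D$ be $(k,\tau)$-exact, and let $0\ne y\in\operatorname{Ker}\boldsymbol D$ be supported in $U$. With $\theta(y):=y_k^*>0$,

$$\sum_{i\in U}\left|\frac{|y_i|^\tau}{\theta(y)^\tau}-1\right|<|U|-2k. \tag{4}$$

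*Proof:* Scale so that $\theta(y)=1$, and let $S$ index the $k$ largest entries. The left side equals $\sum_S|y_i|^\tau-\sum_{U\setminus S}|y_i|^\tau+|U|-2k$. Now use (3). □

A two-dimensional space cannot consist of nearly flat vectors. This gives a first bound.

*Lemma 2:* If $\boldsymbol D$ is $(k,\tau)$-exact and $K\ge N+2$, then

$$\Delta\ge\tau N/3232. \tag{5}$$

*Proof:* Keep $N+2$ columns and put $\lambda=1.01$. Call an index $i$ *bad* for a nonzero kernel vector $v$ if $|v_i|/\theta(v)\notin[\lambda^{-1},\lambda]$, and *good* otherwise. A bad index contributes at least $1-\lambda^{-\tau}\ge\tau/101$ to (4), whose right side is $\Delta+1\le2\Delta$. Hence $v$ has fewer than $202\Delta/\tau$ bad indices. If (5) fails, their proportion is below $1/16$.

Take linearly independent kernel vectors $x,y$. For $j$ good for $x$, put $\zeta_j=y_j/x_j$ and $v^j=y-\zeta_jx\ne0$. Choose four indices independently and uniformly. By a union bound over $4+12$ events, there is a choice in which each index is good for $x$ and for the vectors $v^j$ of the other three. For two of these indices $i,j$,

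$$|\zeta_i-\zeta_j|=\frac{|v^j_i|}{|x_i|}\in[\lambda^{-2},\lambda^2]\cdot\frac{\theta(v^j)}{\theta(x)}.$$

The four points $\zeta_j$ are thus distinct. Two of their distances have ratio at most $\lambda^4$ if they share an endpoint, and so at most $\lambda^8<\sqrt2$ in all cases. But among four points in the plane, three form an angle of at least $\pi/2$, which gives a ratio of at least $\sqrt2$. □

Several parts of our problem have been treated before.

- For real matrices and $\tau=1$, exactness amounts to neighborliness of a centrally symmetric polytope. In that language, McMullen and Shephard [3] proved $k\le(N+1)/3$ when $K\ge N+2$, and Linial and Novik [4] found the optimal order of $k$.
- For general $\tau$, Foucart, Pajor, Rauhut and Ullrich [5] proved a lower bound on $N$ of order $\tau k\log(K/k)$. When $\tau\log(K/k)$ is small, this is weaker than (2).
- Chartrand and Staneva [6] showed that Gaussian matrices succeed when $N\ge C'(\tau)k+\tau C''(\tau)k\log(K/k)$. Their estimate does not give the leading coefficient $2$.
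- Wang, Xu and Tang [7] computed the Gaussian threshold for $k/N$ in the limit $N/K\to1$, where it tends to $1/2$ as $\tau\to0$. They also gave bounds for other fixed ratios.
- A fixed matrix with spark above $2k$ is $(k,\tau)$-exact for sufficiently small $\tau$, depending on the matrix; see [8], [9].

The closest results are [5] and [6], which together determine the order of $N$. Our theorems determine the order of the excess $N+1-2k$, uniformly in all parameters.

Both proofs compare arbitrary kernel vectors with those of minimal support. The tool is the homogeneous form of the interpolation formula of Chung and Yao [10].

*Lemma 3:* Let $V$ have dimension $r\ge1$, and let $(h_b)_{b\in Q}$, $|Q|\ge r$, be linear forms on $V$, any $r$ of which are independent. Put $m=|Q|-r+1$. For $B\subset Q$ with $|B|=m$, let $y^B\ne0$ be a common zero of the forms $h_b$, $b\notin B$. Every homogeneous polynomial $\Phi$ of degree $m$ on $V$ satisfies

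$$\Phi(x)=\sum_{|B|=m}\Phi(y^B)\prod_{b\in B}\frac{h_b(x)}{h_b(y^B)}. \tag{6}$$

*Proof:* The product $\prod_{b\in B}h_b$ is nonzero at $y^{B'}$ exactly when $B'=B$. These products are therefore independent. Their number, $\binom{m+r-1}{m}$, is the dimension of the space of homogeneous polynomials of degree $m$. So they form a basis, and evaluation at $y^B$ gives the coefficients. □

## III. A LOWER BOUND FOR ARBITRARY DICTIONARIES

*Theorem 1:* There is an absolute constant $c>0$ with the following property. If $0<\tau\le1$, $k\ge2$, $K\ge N+2$, and a real or complex $N\times K$ matrix is $(k,\tau)$-exact, then

$$N+1-2k\ge c\,\tau k\log(eK/k). \tag{7}$$

Neither restriction can be dropped. For $K=N+1$, the regular simplex has kernel spanned by $(1,\dots,1)$, so it is $(k,\tau)$-exact for every $\tau$ whenever $2k\le N$. For $k=1$, any number of pairwise nonparallel unit vectors in $\mathbb R^2$ form a $(1,1)$-exact dictionary.

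We outline the proof. When $K/N$ is large, a packing argument gives a kernel vector that is far from flat, but its support is too large for Lemma 1 to be useful. Formula (6) transfers its imbalance to vectors with $N+1$ entries. A difficulty remains: (4) permits a few arbitrarily small entries, and these appear in the denominators of (6). We remove this singularity by a sparse random perturbation of the coordinate forms.

In Lemmas 4–7 we make the following assumptions:

- $\boldsymbol D$ is $(k,\tau)$-exact over $\mathbb C$, and any $N$ of its columns are independent.
- $K\ge3N$ and $\Delta\le c_0N$.

The constant $c_0\le10^{-7}$ is chosen in the proof of Lemma 7. The other constants in these lemmas do not depend on it.

Consider disjoint index sets $A,Q$ with

$$N/16\le|A|\le N/2,\qquad|Q|=2N.$$

Let $V$ be the space of kernel vectors supported in $A\cup Q$, and put

$$r=\dim V=N+|A|,\qquad m=N+1-|A|,\qquad\kappa=3N/\Delta.$$

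Then $m=|Q|-r+1$. From (5) and $1/\tau\le2^{1/\tau}$ we get

$$N\le C\Delta/\tau,\qquad1\le\kappa\le C^{1/\tau}. \tag{8}$$

The next lemma will let us replace almost all small entries of a kernel vector by zeros.

*Lemma 4:* Let $B\subset Q$, $|B|=m$, and $I=Q\setminus B$. For every $w\in\mathbb C^I$ there is $z\in V$ with

$$\|z_I-w\|_0\le7\Delta,\qquad\|z\|_2\le C_1^{1/\tau}\|w\|_2.$$

*Proof:* We begin with a sparsification step. If $T$ is a linear map on $\mathbb C^I$ of rank less than $3\Delta$ and $u\in\mathbb C^I$, then some $u'$ satisfies

$$Tu'=Tu,\qquad\|u'\|_0\le7\Delta,\qquad\|u'\|_2\le\kappa\|u\|_2. \tag{9}$$

To see this, consider the polytope of $t\in[0,\kappa]^I$ with $\sum t_i=|I|$ and $T((t_iu_i)_i)=Tu$. It contains $(1,\dots,1)$ and is cut out of the cube by at most $6\Delta-1$ real equations. At a vertex, at most $6\Delta-1$ coordinates lie in $(0,\kappa)$, and at most $|I|/\kappa\le\Delta$ equal $\kappa$. Take $u'_i=t_iu_i$.

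Put $J=A\cup B$, so $|J|=N+1$, and let $\gamma=7^{-1/\tau}/(2\kappa^{3/2})$. We claim that a subspace $E\subset V$ on which $\|v_I\|_2\le\gamma\|v\|_2$ has dimension less than $3\Delta$.

Suppose otherwise. On $E$ we have $\|v_I\|_2\le2\gamma\|v_J\|_2$. Fix $J_0\subset J$ of size $2\Delta$, and take an extreme point $v$ of the compact convex set

$$\{v\in E:\ v_{J_0}=0,\ \|v_J\|_\infty\le1\}.$$

At least $\Delta$ entries of $v_J$ have modulus one. Otherwise a nonzero vector of $E$ would vanish on those entries and on $J_0$, and $v$ could be moved in both directions along it. Let $J_1$ index $\Delta$ such entries, and let $J_2=J\setminus(J_0\cup J_1)$.

The columns indexed by $J_2$ span a space of codimension $3\Delta-1$. Apply (9) to $u=v_I$, with $Tu$ equal to $\boldsymbol Du$ modulo that space. After adjusting the coordinates in $J_2$, we obtain $y\in V$ with $y_I=u'$ and $y=v$ on $J_0\cup J_1$. Since $\|u'\|_2\le2\gamma\kappa\sqrt{3N}=2\gamma\kappa^{3/2}\sqrt\Delta$, Hölder's inequality gives

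$$\sum_{i\in I}|y_i|^\tau\le7\Delta\,(2\gamma\kappa^{3/2})^\tau=\Delta.$$

Let $a_1\ge a_2\ge\cdots$ be the numbers $|y_j|^\tau$, $j\in J$. At most $N+1-2\Delta=2k-\Delta$ of them are nonzero, $a_\Delta\ge1$, and $\Delta\le k$. Thus

$$\sum_{j\le k}a_j-\sum_{j>k}a_j\ge a_1+\dots+a_\Delta\ge\Delta.$$

The last two displays contradict (3), which proves the claim.

Now let $E$ be spanned by the right singular vectors of the map $V\to\mathbb C^I$, $v\mapsto v_I$, with singular value at most $\gamma$, including its kernel. Since $\dim V=|I|+1$, the image $F$ of $E^\perp\subset V$ has codimension less than $3\Delta$. Apply (9) to $w$ and the quotient map by $F$, obtaining $w'$. Then $w-w'=z_I$ for some $z\in E^\perp$, and $\|z\|_2\le2\kappa\gamma^{-1}\|w\|_2$. By (8), $2\kappa\gamma^{-1}\le C_1^{1/\tau}$. □

The pattern of the perturbation is a concentrator graph, obtained by Pinsker's random argument [11].

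*Lemma 5:* There are nonempty sets $\Gamma(b)\subset A$, $b\in Q$, of size at most $3$, with two properties.

1. Each $i\in A$ belongs to at most $96$ of them.
2. Every $W\subset Q$ with $|W|\le10^{-4}N$ admits an injection $\pi:W\to A$ with $\pi(b)\in\Gamma(b)$.

*Proof:* Put $a=|A|$ and split $Q$ into at most $32$ groups of size at most $a$. Map each group into $A$ by three uniformly random injections, all independent. Let $\Gamma(b)$ consist of the images of $b$. The first property holds.

If the second fails, Hall's theorem gives $j\le10^{-4}N$ elements of $Q$ whose images all lie in one $j$-element subset of $A$. The probability of this is at most

$$\sum_{1\le j\le10^{-4}N}\binom{2N}{j}\binom aj\Big(\frac ja\Big)^{3j}\le\sum_{1\le j\le10^{-4}N}\Big(\frac{2e^2Nj}{a^2}\Big)^j\le\sum_{j\ge1}0.4^j<1.\qquad\square$$

Fix these sets. Since $|A|\le m\le16|A|$, we can also fix integers $1\le q_i\le16$, $i\in A$, with sum $m$. Define

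$$\Phi(y)=\prod_{i\in A}y_i^{q_i},\qquad\mu_b(y)=\max\Big\{|y_b|,\ \varepsilon\max_{i\in\Gamma(b)}|y_i|\Big\},$$

where $\varepsilon$ is specified in the next lemma.

*Lemma 6:* There is an absolute constant $C_2\ge e$ such that the following holds with $\varepsilon=C_2^{-1/\tau}$. Let $B\subset Q$, $|B|=m$, and suppose that $0\ne y\in V$ satisfies

$$|y_b|\le\varepsilon\sum_{i\in\Gamma(b)}|y_i|\qquad(b\in I:=Q\setminus B). \tag{10}$$

Then

$$|\Phi(y)|\le e^{C\Delta/\tau}\prod_{b\in B}\mu_b(y). \tag{11}$$

*Proof:* Let $H$ be the $(2\Delta)$th largest of the numbers $|y_i|$, $i\in A$. By (10) and Lemma 5, all but at most $192\Delta$ indices $b\in I$ satisfy $|y_b|\le3\varepsilon H$. Let $w$ be $y_I$ with the exceptional entries replaced by zero. Lemma 4 and (8) give $z\in V$ with $\|z_I-w\|_0\le7\Delta$ and

$$\|z\|_2\le3\varepsilon HC_1^{1/\tau}\sqrt{\kappa\Delta}\le\varepsilon C_3^{1/\tau}H\sqrt\Delta,$$

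where $C_3\ge1$ does not depend on $\varepsilon$. Choose $C_2=1608\,C_3$ and put $\eta=1608^{-1/\tau}$. Then $\|z\|_2\le\eta H\sqrt\Delta$, so the set $X=\{i:|z_i|>\eta H\}$ has at most $\Delta$ elements.

Let $y'=y-z$. At least $\Delta$ entries of $y'_A$ have modulus at least $H/2$. Hence $y'\ne0$ if $H>0$, while $y'=y\neq0$ if $H=0$. Moreover, $\|y'_I\|_0\le199\Delta$. Both sides of (11) are homogeneous of degree $m$, so we may scale to $\theta(y')=1$. Lemma 1 gives

$$\sum_{i\in A\cup B}\big||y'_i|^\tau-1\big|\le200\Delta. \tag{12}$$

It follows that $(H/2)^\tau\le201$, and so $H\le402^{1/\tau}$. Consequently

$$\eta H\le4^{-1/\tau},\qquad\|z\|_2^2\le\Delta.$$

Write $\log_+t=\log\max(1,t)$. We have $\log_+t\le|t^\tau-1|/\tau$ and $\log_+t\le t^2$. By (12) and (8),

$$\sum_{i\in A}\log_+|y_i|\le\sum_{i\in A}\big(\log2+\log_+|y'_i|+\log_+|z_i|\big)\le C\Delta/\tau. \tag{13}$$

Let $W$ consist of those $b\in B$ for which $b\in X$ or $|y'_b|^\tau<1/2$. By (12), $|W|\le401\Delta\le10^{-4}N$. For $b\in B\setminus W$ we have $|z_b|\le4^{-1/\tau}\le|y'_b|/2$, so $|y_b|\ge|y'_b|/2$. Since $-\log t\le2|t-1|$ for $t\ge1/2$,

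$$\sum_{b\in B\setminus W}\log\frac1{|y_b|}\le N\log2+400\Delta/\tau\le C\Delta/\tau. \tag{14}$$

Take the injection $\pi:W\to A$ of Lemma 5. Because every $q_i$ lies between $1$ and $16$, (13) yields

$$|\Phi(y)|\le e^{C\Delta/\tau}\prod_{b\in W}|y_{\pi(b)}|.$$

On the other hand, (14) yields

$$\prod_{b\in B}\mu_b(y)\ge e^{-C\Delta/\tau}\,\varepsilon^{|W|}\prod_{b\in W}|y_{\pi(b)}|.$$

As $\varepsilon^{|W|}\ge C_2^{-401\Delta/\tau}$, (11) follows. □

We now obtain an estimate for kernel vectors of unrestricted support.

*Lemma 7:* Let $x\in\operatorname{Ker}\boldsymbol D$, and suppose that $1/2\le|x_i|\le3/2$ on a set $A$ with $N/16\le|A|\le N/2$. Then

$$\|x_{A^c}\|_1\ge N\exp\Big(-\frac{C_4\Delta}{\tau N}\Big).$$

*Proof:* Multiply the entries outside $A$ by nonnegative numbers so as to minimize their $\ell^1$ norm while staying in the kernel. This is a linear program with $2N$ real equations, so it has an optimal solution with at most $2N$ nonzero multipliers. We may thus assume that $x$ is supported in $A\cup Q$, with $Q$ as above.

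Let $\xi_{bi}$ be independent and uniform on the complex unit disc. Define linear forms on $V$ by

$$h_b(y)=y_b-\varepsilon\sum_{i\in\Gamma(b)}\xi_{bi}y_i\qquad(b\in Q).$$

When all $\xi_{bi}=0$, any $r$ of these forms are independent, since a common zero has at most $N$ nonzero entries. The relevant determinants are polynomials in the $\xi_{bi}$, so Lemma 3 applies almost surely.

Each $y^B$ satisfies (10) and, up to scale, depends only on the variables $\xi_{bi}$ with $b\notin B$. Condition on those variables and write $y=y^B$. The numbers $h_b(y)$, $b\in B$, are then independent. They are almost surely nonzero, so $\mu_b(y)>0$. We claim that

$$\mathbb E\,|h_b(y)|^{-1}\le12/\mu_b(y). \tag{15}$$

Put $\nu=\varepsilon\max_{i\in\Gamma(b)}|y_i|$. If $|y_b|>6\nu$, then $|h_b(y)|\ge|y_b|/2$, and (15) holds. Otherwise, integrate first over the variable $\xi_{bi}$ belonging to the largest $|y_i|$. The mean of $|\zeta-\xi|^{-1}$ over $\xi$ in the unit disc is largest at $\zeta=0$, where it equals $2$. The expectation is therefore at most $2/\nu\le12/\mu_b(y)$.

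By (15) and Lemma 6,

$$\mathbb E\,\frac{|\Phi(y^B)|}{\prod_{b\in B}|h_b(y^B)|}\le12^me^{C\Delta/\tau}.$$

We also have the deterministic bounds $|h_b(x)|\le|x_b|+5\varepsilon$ and $|\Phi(x)|\ge2^{-m}$. Taking absolute values and expectations in (6) gives

$$2^{-m}\le12^me^{C\Delta/\tau}\sum_{|B|=m}\prod_{b\in B}(|x_b|+5\varepsilon)\le12^me^{C\Delta/\tau}\frac{(\|x_Q\|_1+10\varepsilon N)^m}{m!}.$$

Take $m$th roots, using $m!\ge(m/e)^m$ and $m\ge N/2$. By (5), constant factors can be absorbed into the exponential. For a suitable $C_4$ we obtain

$$\frac{\|x_Q\|_1}N+10\varepsilon\ge11\exp\Big(-\frac{C_4\Delta}{\tau N}\Big).$$

Finally, set $c_0=\min(10^{-7},1/C_4)$. Then $\varepsilon\le e^{-1/\tau}\le\exp(-C_4\Delta/(\tau N))$, and the lemma follows. □

To finish we use two facts from [5, Section 2].

**(F1)** For integers $1\le t<K$, there are at least $(K/(4t))^{t/2}$ subsets of $\{1,\dots,K\}$ of size $t$ whose pairwise intersections have size less than $t/2$.

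**(F2)** If a real $N'\times K$ matrix is $(2s,\tau)$-exact, with $N'<K$ and $1\le s<K/2$, then $N'\ge\tau s\log(K/(4s))/\log9$.

*Proof of Theorem 1:* Suppose first that $\Delta>c_0N$. It is enough to show $\tau k\log(eK/k)\le CN$. This is clear if $K\le2N$, because $k\log(eK/k)\le K$. Otherwise, stack the real and imaginary parts of $\boldsymbol D$. The resulting real matrix satisfies (3). Fact (F2), with $N'=2N$ and $s=\lfloor k/2\rfloor\ge k/3$, gives $\tau k\log(K/(2k))\le CN$. Together with $2k\le N$, this is the required bound.

Now suppose that $\Delta\le c_0N$. The function $t\mapsto t\log(eK/t)$ increases on $(0,K]$, so it suffices to prove

$$\log(eK/N)\le C\Delta/(\tau N). \tag{16}$$

Put $\rho=4(N/K)^{1/32}$. If $\rho>1/4$, then $K/N$ is bounded and (16) follows from (5). Assume $\rho\le1/4$, which implies $K\ge3N$.

Condition (3) is open in $\boldsymbol D$. Indeed, unit kernel vectors violating it along a convergent sequence of matrices have a subsequential limit that violates it for the limiting matrix. After a small perturbation, we may therefore assume that any $N$ columns are independent. Lemma 7 now applies.

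Let $t=\lfloor N/4\rfloor\ge N/8$. Equip the real span of the columns, which has dimension at most $2N$, with the norm

$$\|s\|=\min\{\|w\|_1:\ w\in\mathbb R^K,\ \boldsymbol Dw=s\}.$$

Fact (F1) supplies at least $(K/N)^{N/16}=(4/\rho)^{2N}$ sets $S$, and all the points $\boldsymbol D1_S$ have norm at most $t$. By comparison of volumes, at most $(1+2/\rho)^{2N}<(4/\rho)^{2N}$ such points can be pairwise more than $\rho t$ apart. Hence, for two distinct sets $S,S'$ in the family,

$$x=1_S-1_{S'}-w\in\operatorname{Ker}\boldsymbol D,\qquad\|w\|_1\le\rho t.$$

Let $A$ consist of the indices in the symmetric difference of $S$ and $S'$ at which $|w_i|\le1/2$. Then

$$N/16\le t-2\rho t\le|A|\le2t\le N/2.$$

On $A$ we have $1/2\le|x_i|\le3/2$. Outside $A$ we have $|x_i|\le3|w_i|$, so $\|x_{A^c}\|_1\le\rho N$. Lemma 7 gives

$$\tfrac1{32}\log(K/N)\le\log4+C_4\Delta/(\tau N).$$

Together with (5), this proves (16). □

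## IV. RANDOM UNIONS OF BASES

We now show that Theorem 1 has the correct order, even for unions of bases.

*Definition 2:* Partition $\{1,\dots,K\}$ into blocks of size at most $N$. A **block Haar dictionary** is obtained by taking the columns in each block to be a uniformly random orthonormal system in $\mathbb R^N$, independently for different blocks.

Blocks of size one give independent random unit vectors. Blocks of size $N$ give a union of orthonormal bases.

For a fixed set $T$ of columns, the submatrix $\boldsymbol D_T$ has the law of

$$\big[G_l(G_l^{\mathsf T}G_l)^{-1/2}\big]_l, \tag{17}$$

where $G=[G_l]_l$ is an $N\times|T|$ standard Gaussian matrix, split according to the blocks that meet $T$. In particular, any $N$ columns are almost surely independent.

We need two elementary estimates. If $\chi$ is the length of a standard Gaussian vector in $\mathbb R^N$, the usual Chernoff bounds give

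$$\mathbb P\big(\chi/\sqrt N\notin[1/u,u]\big)\le2(\sqrt e/u)^N\qquad(u>1). \tag{18}$$

If $\omega$ is uniform on the unit sphere of $\mathbb R^d$, then

$$\mathbb E\prod_{i=1}^d|\sqrt d\,\omega_i|^{-1/2}\le2^d. \tag{19}$$

For (19), write a standard Gaussian vector as $g=R\omega$, with $R$ independent of $\omega$. Then use $\mathbb E|g_1|^{-1/2}<2$ and Jensen's inequality $\mathbb ER^{-d/2}\ge d^{-d/4}$.

*Lemma 8:* Let $\boldsymbol D$ be block Haar and $n=N+1$. With probability at least $1-e^{-N}$, every real $x\in\operatorname{Ker}\boldsymbol D$ satisfies

$$(x_1^*\cdots x_n^*)^{1/n}\ge\Big(\frac n{CK}\Big)^9\frac{\|x\|_2}{\sqrt n}. \tag{20}$$

*Proof:* Fix $T$ with $|T|=n$ and use (17). Let $g=(g^l)_l$ be a unit kernel vector of $G$ with a random sign. It is uniform on the sphere. Given $g$, the rows of $G$ are independent standard Gaussian vectors in $g^\perp$. The kernel of (17) is spanned by the vector $y$ with blocks

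$$y^l=(G_l^{\mathsf T}G_l)^{1/2}g^l.$$

Let $n_l$ be the length of $g^l$ and $t_l=\|g^l\|_2^2$. At least two blocks meet $T$, so $0<t_l<1$ almost surely. After $g^l$ is padded with zeros, its projection on $g^\perp$ has squared norm $t_l(1-t_l)$. Therefore

$$\|y^l\|_2=\|G_lg^l\|_2=\sqrt{t_l(1-t_l)}\,\chi_l,$$

where each $\chi_l$ has the law of $\chi$ in (18). The directions $\omega^l=y^l/\|y^l\|_2$ are independent and uniform, since the law of $y$ is invariant under separate orthogonal transformations of its blocks.

With $t_*=\max_lt_l$, we have $1-t_l\ge1-t_*$ and $\sum_lt_l(1-t_l)\le2(1-t_*)$. The arithmetic-geometric mean inequality gives $t_l^{n_l/2}\ge n_l^{n_l/2}\prod_i|g^l_i|$. Combining these facts,

$$\prod_{i\in T}\frac{\sqrt n\,|y_i|}{\|y\|_2}\ge\Big(\frac{\min_l\chi_l}{\sqrt2\max_l\chi_l}\Big)^n\prod_i|\sqrt n\,g_i|\prod_{l,i}|\sqrt{n_l}\,\omega^l_i|.$$

Take $u=(7e^2K/n)^2$. By (18), (19) and Markov's inequality, the right side is at least $(\sqrt2u^4)^{-n}$, except with probability at most

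$$2n(\sqrt e/u)^N+2(2/\sqrt u)^n\le(7/\sqrt u)^n.$$

There are at most $(eK/n)^n$ sets $T$. So, with probability at least $1-e^{-n}$, every kernel vector $y^T$ supported on a set $T$ of size $n$ satisfies

$$\|y^T\|_2^n\le(\sqrt{2n}\,u^4)^n\prod_{i\in T}|y^T_i|.$$

Apply Lemma 3 on the whole kernel, with the $K$ coordinate forms. Here $r=K-N$ and $m=n$. For a given $x$, take $\Phi(v)=\langle v,x\rangle^n$. Formula (6) and the Cauchy–Schwarz inequality yield

$$\|x\|_2^{2n}\le\|x\|_2^n(\sqrt{2n}\,u^4)^n\binom Kn\,x_1^*\cdots x_n^*.$$

This implies (20). □

*Theorem 2:* There is an absolute constant $C$ with the following property. Let $0<\tau\le1$, $1\le k\le N<K$, and

$$N+1-2k\ge C\,\tau k\log(eK/k). \tag{21}$$

Then an $N\times K$ block Haar dictionary is $(k,\tau)$-exact, over both $\mathbb R$ and $\mathbb C$, with probability at least $1-e^{-N}$.

*Proof:* It suffices to verify (3) for real $x\ne0$, with $S$ indexing the $k$ largest entries. Put $C_5=16\cdot9^4e^{24}$ and $q=\lceil4C_5^2\rceil k$.

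Suppose first that $N\le8q$, and assume (20). Scale $x$ so that $\|x\|_2=\sqrt n$, which gives $\sum_{j\le n}x_j^*\le n$. From $1+\tau\log t\le t^\tau\le1+\tau t$ and $\sum_{j\le k}\log x_j^*\le n$ we obtain

$$\sum_{j\le k}(x_j^*)^\tau\le k+\tau n,\qquad\sum_{k<j\le n}(x_j^*)^\tau\ge n-k-\tau n\big(1+9\log(CK/n)\big).$$

Thus (3) holds if $\Delta>\tau n(2+9\log(CK/n))$. Since $n/k$ lies between $1$ and an absolute constant, this follows from (21) when its constant is large enough.

For $N>8q$ the leading coefficient $2$ no longer matters, and we use the block argument of [6] and [8]. Put $u=9e^{6/\tau}$, and fix $T$ with $|T|=2q\le N/4$. The unit sphere of $\mathbb R^T$ has a $1/(4u^2)$-net with at most $(9u^2)^{2q}\le(3u)^{N/2}$ points. Apply (18) to $\|Gv\|_2$ at each point $v$ of the net. Except with probability $2(9/u)^{N/2}=2e^{-3N/\tau}$, all singular values of $G$ then lie in $[\sqrt N/(2u),\,2u\sqrt N]$. The same is true of each $G_l$, so the singular values of (17) lie in $[1/(4u^2),\,4u^2]$.

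By (21), the number of sets $T$ is at most $(eK/(2q))^{2q}\le e^{N/\tau}$. These bounds therefore hold for all $\boldsymbol D_T$ with probability at least $1-2e^{-2N/\tau}\ge1-e^{-N}$.

Split $S^c$ into consecutive groups $T_1,T_2,\dots$ of $q$ indices in order of decreasing $|x_i|$, the last group possibly being smaller. From $\boldsymbol Dx=0$,

$$\|x_{S\cup T_1}\|_2\le16u^4\sum_{j\ge2}\|x_{T_j}\|_2.$$

Moreover, $(16u^4)^\tau\le C_5$ and $\|x_{T_j}\|_2^\tau\le q^{\tau/2-1}\sum_{i\in T_{j-1}}|x_i|^\tau$. Hence

$$\sum_{i\in S}|x_i|^\tau\le k^{1-\tau/2}\|x_S\|_2^\tau\le C_5\Big(\frac kq\Big)^{1-\tau/2}\sum_{i\notin S}|x_i|^\tau\le\frac12\sum_{i\notin S}|x_i|^\tau.$$

The left side is positive, so (3) follows. □

The two theorems locate the exponents at which the ceiling of [1] can be reached, exactly or asymptotically.

*Corollary 1:* Let $N\ge4$, $K\ge N+2$ and $0<\tau\le1$.

1. If a $(\lfloor N/2\rfloor,\tau)$-exact dictionary exists, then $\tau\le C/(N\log(eK/N))$. One exists whenever $\tau\le c/(N\log(eK/N))$.
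2. Let $N\to\infty$, with $K$ and $\tau$ depending on $N$. There are $(k,\tau)$-exact dictionaries with $k/N\to1/2$ if and only if $\tau\log(eK/N)\to0$.

If $K=LN$, the dictionaries in both existence statements can be unions of $L$ orthonormal bases.

*Proof:* For $k=\lfloor N/2\rfloor$ we have $\Delta\in\{1,2\}$, and $k\log(eK/k)$ is comparable to $N\log(eK/N)$. The first statement follows from (7) and (21).

If $k/N\to1/2$, then $\Delta/k\to0$, and (7) gives the necessity in the second statement. For sufficiency, take $k=\lfloor\frac N2(1-C\tau\log(eK/N))\rfloor$, with $C$ as in (21), and use $k\log(eK/k)\le N\log(eK/N)$. □

## V. CONCLUSION

For $k\ge2$ and $K\ge N+2$, the condition

$$N+1-2k\ \ge\ \text{const}\cdot\tau k\log(eK/k)$$

is necessary for the existence of a $(k,\tau)$-exact dictionary with one absolute constant, and sufficient with another. This measures how far sparsity conditions of the kind studied in [1] can be improved by choosing the dictionary well. For $L\ge2$ orthonormal bases in high dimension, the best ratio $k/N$ falls short of $1/2$ by an amount of order $\tau\log(eL)$ when that quantity is small. Unstructured dictionaries of the same size can improve this shortfall by at most a constant factor.

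The constants have not been optimized, and those in Theorems 1 and 2 are far apart. The examples are random rather than explicit. The results concern global minimizers of (1) and do not provide an efficient way to compute them for $\tau<1$.
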